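# An Order Barrier for the Array-RQMC Simulation of Smooth Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Array-RQMC simulates $n$ copies of a Markov chain, sorts them at every step, and advances them with a freshly randomized point set. We ask how fast its variance can converge when the point set may be any random vector with uniform coordinates. We consider $t$-step chains on $[0,1]$, driven by one uniform number per step and sorted in the natural order, with transition maps and cost bounded in $C^r$ and state densities bounded below. Suppose that the point set has the same law at all steps, as in the original algorithm. We prove that for $0<\epsilon\le1$ and $t\ge 4+(r+4)\ln(2(r+1)/\epsilon)$, no choice gives variance $o(n^{-3-\epsilon})$ for all these chains. For $r\ge3$ and $n$ a power of two, we construct a point set with variance $O(n^{-3})$ for each fixed $t$. The optimal exponent therefore tends to 3 as the horizon grows, however large $r$ is. It exceeds 3 when $t<(2r+1)/3$.

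For well-spread point sets, including every randomized $(0,m,2)$-net, the barrier appears after three steps and is generic. Outside a meagre set, no $C^\infty$ chain with positive transition densities, simulated by inversion, has variance $O(n^{-3-\epsilon})$ for its mean at step 3.

*Keywords:* Randomized quasi-Monte Carlo, Markov chain, lower bound, sorting, higher-order digital nets.

## 1 Introduction

In randomized quasi-Monte Carlo (RQMC) integration, additional smoothness can be turned into faster convergence. Scrambled nets have variance close to $n^{-3}$ for smooth integrands (Owen, 1997), and higher-order scrambled nets come close to $n^{-2r-1}$ with $r$ derivatives in each variable (Dick, 2011).

In this paper, we examine whether the same is true of the array-RQMC method of L'Ecuyer, Lécot, and Tuffin (2008). Those authors left open what "highly uniform" should mean for its point sets, and asked for better variance bounds. We determine the best exponent that any choice of point set can deliver for smooth scalar chains, in the limit of a long horizon.

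**Markov Chain Setting.** Let $X_0=x_0$ and $X_j=\varphi_j(X_{j-1},U_j)$ for $1\le j\le t$, where $\varphi_j:[0,1]^2\to[0,1]$ and the $U_j$ are independent and uniform. The goal is to estimate $E[c(X_t)]$. Let $\|f\|_{C^r}$ be the largest supremum norm of a partial derivative of $f$ of order at most $r$. For an integer $r\ge1$ and a constant $B\ge2$, the class $\mathcal C(r,t,B)$ consists of the models such that
$$\|\varphi_j\|_{C^r}\le B,\qquad \|c\|_{C^r}\le B,\qquad P[X_j\in I]\ge |I|/B$$
for $1\le j\le t$ and all intervals $I\subseteq[0,1]$. The last condition excludes thin tails, so our lower bounds do not come from rarely visited states.

**Known Rates.** L'Ecuyer et al. (2008) proved a variance bound of $O(n^{-3/2})$ for scalar chains under stratified sampling, inversion, and bounded-variation conditions. Gerber and Chopin (2015) obtained $o(n^{-1})$ for a Hilbert sort in any dimension, under regularity conditions. Du et al. (2026) extended the $O(n^{-3/2})$ bound to scrambled nets and proved $O(n^{-4/3})$ for a class of scalar Metropolis–Hastings chains. Experiments often show faster convergence (L'Ecuyer et al., 2018; Ho and Owen, 2026).

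In the other direction, the bound of Bakhvalov (1959) for a single integral shows that no point set beats $n^{-2r-1}$ on $\mathcal C(r,t,B)$. We know of no earlier limit for array-RQMC on such chains that covers all point sets and has an exponent independent of $r$.

**Results.** Our main result, Proposition 5, assumes only that the point set has uniform marginals and the same law at each step. If $0<\epsilon\le1$ and
$$t\ \ge\ 4+(r+4)\ln\frac{2(r+1)}{\epsilon},\tag{1}$$
then for all large $n$ some model in $\mathcal C(r,t,B)$ has variance at least $n^{-3-\epsilon}$. This covers nets of any order, all lattices, antithetic constructions, and designs with repeated points. Proposition 8 gives the matching bound $O(n^{-3})$, with no logarithmic factor, for $r\ge3$ and $n$ a power of two. Proposition 9 shows that the horizon in (1) must grow at least linearly with $r$.

The chains in Proposition 5 have weak, non-monotone noise at their intermediate steps. Proposition 6 removes this feature for well-spread point sets, whose laws may then also change with the step. It shows that the exponent is at most 3 for a generic three-step $C^\infty$ chain with positive transition densities, simulated by inversion. Classical RQMC with higher-order nets attains every polynomial rate for these same chains.

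**Sources of the Techniques.** Averaging over random bump functions is Bakhvalov's method. Lemma 1 is a variant of the trace inequality behind the bound of Welch (1974). The martingale decomposition (2) is standard for particle methods (Del Moral, 2004). Our construction in Section 4.1 combines random generating matrices (see Pan and Owen, 2024), conditioning on a good figure of merit (see Kritzer et al., 2019), and the digit weights of Dick (2008).

## 2 Array-RQMC with an Arbitrary Point Set

A *point set* of size $n$ is a random vector $\mathbf u=(u_1,\dots,u_n)$ with each $u_i$ uniform over $[0,1]$. We identify it with the planar points $((i-1/2)/n,u_i)$. Its law may depend on $r$, $t$, and $B$, but not on the model.

The algorithm takes independent copies $\mathbf u_1,\dots,\mathbf u_t$ of $\mathbf u$ and starts all $n$ copies of the chain at $x_0$. At step $j$, it computes $\varphi_j(X_{(i),j-1},u_{i,j})$ for each $i$ and sorts these values into $X_{(1),j}\le\dots\le X_{(n),j}$. The estimator is $\bar Y_n=n^{-1}\sum_ic(X_{(i),t})$.

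Put $V_t=c$, $g_j=V_j\circ\varphi_j$, and $V_{j-1}(x)=\int_0^1g_j(x,u)\,du$. The sums $\sum_iV_j(X_{(i),j})$ form a martingale for $\mathcal F_j=\sigma(\mathbf u_1,\dots,\mathbf u_j)$. Hence the estimator is unbiased, for every bounded cost and every horizon, and
$$\mathrm{Var}[\bar Y_n]=\frac1{n^2}\sum_{j=1}^tE\,\mathrm{Var}\Big[\sum_ig_j(X_{(i),j-1},u_{i,j})\,\Big|\,\mathcal F_{j-1}\Big].\tag{2}$$
On $\mathcal C(r,t,B)$, the norms $\|g_j\|_{C^r}$ are bounded in terms of $r$, $t$, and $B$.

The next lemma compares the variance under a fresh randomization with the bias that would result from reusing an old one.

**Lemma 1** *Let $D$ and $w$ be bounded random vectors in $\mathbb R^n$ with $E[w]=0$, and let $w'$ be a copy of $w$ independent of $D$. Then*
$$(E\langle D,w\rangle)^2\le n\,E[\langle D,w'\rangle^2].$$

**Proof.** Use coordinates in an orthonormal eigenbasis of the covariance matrix of $w$, with eigenvalues $\lambda_k$. Two applications of the Cauchy–Schwarz inequality give
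$$|E\langle D,w\rangle|\le\sum_k(\lambda_kE[D_k^2])^{1/2}\le\Big(n\sum_k\lambda_kE[D_k^2]\Big)^{1/2}.$$
The last sum equals $E[\langle D,w'\rangle^2]$. □

To see where the exponent 3 comes from, suppose that the states are $1/n$ apart. Moving state $i$ by $u_i/(2n)$ does not change their order, so reusing $\mathbf u$ at the next step can create a bias of order $1/n$. Lemma 1 turns this into a variance of order $n^{-3}$.

An arbitrary point set, however, may keep the states in clusters, and Section 4.2 shows that this can help. The main task is to prove that a very accurate point set cannot prevent the clusters from splitting.

## 3 Limits on Convergence

### 3.1 Perturbations of a Trivial Chain

Fix $r$, $\epsilon$, and $t$ as in (1). Fix also $0<\delta\le1/(4t)$ and a closed interval $J\subset(0,1)$ of positive length, with open middle third $J_0$.

A *probe* is a list of functions $\xi_2,\dots,\xi_{t-1},f$ of $(x,u)$, each of $C^r$ norm at most $\delta$, with the following properties:

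- each $\xi_j$ vanishes for $x\notin J_0$;
- $f$ vanishes for $u\in\{0,1\}$;
- $f$ either vanishes for $x\notin J$ or does not depend on $x$.

It defines the model
$$X_1=U_1,\qquad X_j=X_{j-1}+\xi_j(X_{j-1},U_j)\quad(1<j<t),\qquad X_t=U_t+f(X_{t-1},U_t),\tag{3}$$
with $c(x)=x$. The maps $x\mapsto x+\xi_j(x,u)$ and $u\mapsto u+f(x,u)$ are increasing bijections of $[0,1]$ with derivatives in $[1-\delta,1+\delta]$. So each $X_j$ has a density between $1/2$ and $2$, and the model belongs to $\mathcal C(r,t,2)$. The *response* of the probe is
$$G=\frac1n\sum_if(X_{(i),t-1},u_{i,t}).$$
Before step $t$, no state enters or leaves $J_0$ after step 1. Thus the interval of ranks $\mathcal I=\{i:X_{(i),j}\in J_0\}$ is the same for all $1\le j<t$, and $E|\mathcal I|=n|J_0|$.

Put $\omega=1+\epsilon/2$. We will derive a contradiction from the following hypothesis.

**(H)** *There is a sequence of point sets, with $n\to\infty$, for which every probe satisfies $\mathrm{Var}[G]\le n^{-3-\epsilon}=n^{-1-2\omega}$.*

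Until the end of Section 3.2, asymptotic notation refers to this sequence.

Fix a smooth function $\phi$ supported in $J$ with $\phi(x)=x$ on $J_0$. Let $\psi$ be smooth and supported in $(0,1)$, and let $1\le j<t$. Apply (H) with $\xi_{j+1}=\dots=\xi_{t-1}=0$ and $f$ a suitable multiple of $\phi(x)\psi(u)$. Since $\mathrm{Var}[G]\ge E\,\mathrm{Var}[G\mid\mathcal F_{t-1}]$, we get
$$E\Big[\Big(\sum_i\phi(X_{(i),j})\big(\psi(u_{i,t})-\textstyle\int\psi\big)\Big)^2\Big]=O\big(\|\psi\|_{C^r}^2\,n^{1-2\omega}\big).$$
Because $\mathbf u_j$ and $\mathbf u_t$ have the same law, Lemma 1 gives
$$\Big|E\sum_i\phi(X_{(i),j})\big(\psi(u_{i,j})-\textstyle\int\psi\big)\Big|=O\big(\|\psi\|_{C^r}\,n^{1-\omega}\big).\tag{4}$$
This bound is uniform in $\xi_2,\dots,\xi_j$. It therefore also holds when they are chosen at random, independently of the point sets.

### 3.2 Spreading the States

Call a random set of indices *negligible* if its expected size is $O(n^{1-b})$ for some $b>0$.

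We say that $\alpha>0$ is *reached at step* $j<t$ if there are random $\xi_2,\dots,\xi_j$, independent of the point sets, and a random set $\mathcal G\subseteq\mathcal I$, such that $\mathcal I\setminus\mathcal G$ is negligible and
$$E\,\#\{(i,i')\in\mathcal G^2:\ |X_{(i),j}-X_{(i'),j}|\le n^{-\alpha}\}=O(n^{2-\alpha}).\tag{5}$$
The set $\mathcal G$ may depend on these $\xi$'s, on $\mathbf u_1,\dots,\mathbf u_j$, and on auxiliary independent randomness. The pairs with $i=i'$ show that only exponents $\alpha\le1$ can be reached.

**Lemma 2** *Under (H), the exponent $1/(r+1)$ is reached at step 1.*

**Proof.** Let $\eta=n^{-1/(r+1)}$ and $\mathcal G=\mathcal I$. Choose $O(1/\eta)$ intervals of length $2\eta$ such that any two points of $J_0$ at distance at most $\eta$ lie in one of them. Majorize the indicator of each interval by a smooth $\psi$, supported in $(0,1)$, with $\int\psi=O(\eta)$ and $\|\psi\|_{C^r}=O(\eta^{-r})$. Hypothesis (H), with $f$ a multiple of $\psi(u)$, gives
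$$E\Big[\Big(\sum_i\psi(u_i)\Big)^2\Big]=O(n^2\eta^2+n^{-1}\eta^{-2r})=O(n^2\eta^2).$$
Summing over the intervals proves (5). □

**Lemma 3** *Assume (H), and suppose that $\alpha$ is reached at step $j\le t-2$. Then $\alpha+\gamma$ is reached at step $j+1$, where $\gamma=\min(\alpha,\omega-\alpha)/(r+3)$.*

**Proof.** Write $x_i=X_{(i),j}$ and $u_i=u_{i,j+1}$, and put
$$\eta=n^{-\alpha},\quad h=n^{-\alpha-\gamma},\quad R=n^{\gamma/(4r+6)},\quad h'=h/R^2,\quad m=\lceil n^\gamma R^3\rceil,\quad y=nh.$$
These choices give $\eta/m\le h'/R$, $h\le\eta/R^2$, and
$$\eta(mR)^r\to0,\qquad m^2(mR)^rn^{-\omega}=O(n^{(r+3)\gamma-\omega})=O(\eta).\tag{6}$$

*Step 1: the new transition.* Divide $[0,1]$ into $m$ equal cells, and let $a(i)$ be the cell containing $u_i$. For each cell $a$, take a smooth $\psi_a$ with values in $[0,1]$ that is supported inside the cell, equals 1 on all but a fraction $O(1/R)$ of it, and has $\|\psi_a\|_{C^r}=O((mR)^r)$.

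Take also a smooth $\chi$ with values in $[0,1]$, supported in $J_0$, with $\|\chi\|_{C^r}=O(R^r)$. We require $\chi=0$ within $1/R$ of the ends of $J_0$, and $\chi=1$ at the points of $J_0$ farther than $2/R$ from them. With new independent variables $\theta_a$ uniform over $[-1,1]$, define
$$\xi_{j+1}(x,u)=\eta\,\chi(x)\sum_a\theta_a\psi_a(u).$$
By (6), this has norm at most $\delta$ for large $n$, even if the $\theta_a$ range over $[-4,4]$.

Let $Z_p=x_p+\xi_{j+1}(x_p,u_p)$, and let $\sigma$ be a sorting permutation, so that $Z_{(i)}=Z_{\sigma(i)}$. Then $\sigma$ permutes $\mathcal I$, and $|Z_{(i)}-x_i|\le\eta$.

*Step 2: groups.* Put a grid of mesh $\eta/R$ on the state space, with an independent uniform shift. Let $\mathcal H$ consist of those $p\in\mathcal G$ for which $\chi(x_p)\psi_{a(p)}(u_p)=1$ and $x_p$ is farther than $h$ from the grid points. By unbiasedness and the bound on the state density, we have discarded $O(n/R)$ indices in expectation. Hence $\mathcal I\setminus\mathcal H$ is negligible.

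Partition $\mathcal H$ into *groups* according to the cell $a(p)$ and the grid interval containing $x_p$. The groups do not depend on $\theta$, and each one is translated rigidly. Let $s_p$ be the size of the group of $p$.

Call two indices of $\mathcal H$ *foreign* if they lie in different groups. For $0<s\le h$,
$$E\,\#\{\text{foreign pairs }(p,p'):\ |Z_p-Z_{p'}|\le s\}=O(n^2s).\tag{7}$$
Indeed, foreign indices in the same cell stay more than $2h$ apart. For indices in different cells, the probability over $\theta$ is at most $s/\eta$, and it is zero unless $|x_p-x_{p'}|\le3\eta$. The expected number of the latter pairs in $\mathcal G^2$ is $O(n^2\eta)$. This follows from (5) and the Cauchy–Schwarz inequality, applied to the counts in bins of length $\eta$.

It now suffices to show that the groups of size at least $2y$ have a negligible union. After they are removed, there are at most $2yn=2n^2h$ pairs within groups. Together with (7) for $s=h$, this gives (5) at step $j+1$.

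*Step 3: moving one cell hardly changes the order statistics at its own ranks.* Let $Z^{a,\pm}$ be the vector $Z$ with $\theta_a$ replaced by $\pm4$, and put $d_i^a=Z^{a,+}_{(i)}-Z^{a,-}_{(i)}$. Order statistics are monotone in each coordinate, so
$$Z^{a,-}_{(i)}\le Z_{(i)}\le Z^{a,+}_{(i)}.$$
Sorting preserves sums, so $E\sum_id_i^a\le8\eta n/m$. Only states in $J_0$ move, so $d_i^a=\phi(Z^{a,+}_{(i)})-\phi(Z^{a,-}_{(i)})$. Apply (4) at step $j+1$ to both modified chains, with $\psi=\psi_a$, and use (6):
$$E\sum_id_i^a\,\psi_a(u_i)\le\frac{8\eta n}{m^2}+O\big((mR)^rn^{1-\omega}\big)=O\Big(\frac{\eta n}{m^2}\Big).$$
Summing over $a$ gives $E\sum_{i\in\mathcal H}d_i^{a(i)}=O(nh'/R)$. By Markov's inequality, $d_i^{a(i)}\le h'$ for all $i\in\mathcal H$ outside a negligible set.

*Step 4: a group creates a cluster next to each of its old ranks.* For $i\in\mathcal H$, put $a=a(i)$ and $\zeta=Z^{a,-}_{(i)}$. Since $\zeta$ does not depend on $\theta_a$, the event $|Z_i-\zeta|\le\eta/R$ has conditional probability at most $1/R$. Exclude these indices as well, so that $|Z_i-\zeta|>\eta/R$ and $d_i^a\le h'$. The group of $i$ then lies entirely on one side of $\zeta$.

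Suppose that it lies below. Its coordinates in $Z^{a,+}$ exceed $x_i+3\eta$, whereas
$$Z^{a,+}_{(i)}\le Z_{(i)}+h'\le x_i+2\eta.$$
So the $i$ smallest coordinates of $Z^{a,+}$ have indices outside the group. These $i$ indices and the $s_i$ members of the group all satisfy $Z_p\le Z_{(i)}+h'$. Hence $Z_{(i+s_i)}\le Z_{(i)}+h'$.

If the group lies above $\zeta$, the same argument with the $n-i+1$ largest coordinates of $Z^{a,-}$ gives $Z_{(i-s_i)}\ge\zeta\ge Z_{(i)}-h'$. In either case there is a window $W_i$, equal to $\{i+1,\dots,i+s_i\}$ or $\{i-s_i,\dots,i-1\}$, such that
$$|Z_{(k)}-Z_{(i)}|\le h'\qquad\text{for all }k\in W_i.\tag{8}$$

*Step 5: the occupants of the window.* For $p\in\mathcal H$, count the members of its group that precede $p$ in the new order, and those that follow it. Let $M_p$ be the larger count. Put $s_p=M_p=0$ for $p\notin\mathcal H$.

The set $\mathcal B=\{k\in\mathcal I:\sigma(k)\notin\mathcal H\}$ is negligible. Choose $\kappa=n^{-b}$, with $b>0$ so small that $\kappa\ge1/R$ and $E|\mathcal B|=O(n\kappa^2)$. We exclude three more negligible sets of ranks $i$:

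- the ranks in $\mathcal B$;
- those for which $\sigma(i)$ has more than $y/R$ foreign neighbors within distance $h'$, whose expected number is $O(n/R)$ by (7);
- those for which $\mathcal B$ fills more than a fraction $\kappa$ of some window $\{i+1,\dots,i+s\}$ or $\{i-s,\dots,i-1\}$, whose number is $O(|\mathcal B|/\kappa)$ by the Hardy–Littlewood maximal inequality on $\mathbb Z$.

For a remaining $i\in\mathcal H$, the point $Z_{(i)}$ is at least $1/R-\eta>h'$ from the ends of $J_0$. Hence $W_i\subseteq\mathcal I$ by (8). Each rank in $W_i$ holds a member of the group of $\sigma(i)$, holds a foreign neighbor of $\sigma(i)$, or belongs to $\mathcal B$. Therefore
$$s_i\le M_{\sigma(i)}+\kappa y+\kappa s_i.\tag{9}$$
This is trivial for $i\notin\mathcal H$, so it holds for all $i$ outside a negligible set.

*Step 6: large groups are rare.* Let $L(s)=\ln\max(s/y,1)$, which lies in $[0,2\ln n]$ for $0\le s\le n$. Inequality (9) implies
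$$L(s_i)\le L(M_{\sigma(i)})+\ln\frac{1+\kappa}{1-\kappa}.$$
Sum over $i$, bounding each exceptional term by $2\ln n$. Since $\sigma$ is a permutation,
$$E\sum_p\big(L(s_p)-L(M_p)\big)=O(n^{1-b'})\qquad\text{for some }b'>0.$$
Every term in this sum is nonnegative. In a group of size $s$, the members whose number of predecessors lies in $[s/4-1,\,3s/4]$ have $M_p\le3s/4$, and there are at least $s/2$ of them. If $s\ge2y$, each of them contributes at least $\ln(4/3)$. The union of such groups is therefore negligible. □

**Lemma 4** *For all sufficiently large $n$, depending only on $r,t,\epsilon,\delta,J$, every point set of size $n$ admits a probe with $\mathrm{Var}[G]>n^{-3-\epsilon}$.*

**Proof.** Otherwise (H) holds. Start from $\alpha=1/(r+1)$ at step 1 and iterate Lemma 3. While $\alpha<\omega/2<1$, each step multiplies $\alpha$ by at least $e^{1/(r+4)}$. This phase lasts at most $\lceil(r+4)\ln(r+1)\rceil$ steps.

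Afterwards $\omega-\alpha<1$, and each step multiplies this difference by at most $e^{-1/(r+4)}$. It falls below $\epsilon/2$ within $\lceil(r+4)\ln(2/\epsilon)\rceil$ more steps. By (1), an exponent $\alpha>1$ is reached at some step $j\le t-1$, which is impossible. □

### 3.3 Variance Bounds for All Point Sets

**Proposition 5** *Let $r\ge1$, $B\ge2$, $0<\epsilon\le1$, and let $t$ satisfy (1). Run the algorithm of Section 2, with the same point-set law at every step.*

*(a) There is an $n_0=n_0(r,t,\epsilon)$ such that, for every point set of size $n\ge n_0$, some model in $\mathcal C(r,t,B)$ has $\mathrm{Var}[\bar Y_n]\ge n^{-3-\epsilon}$.*

*(b) For every sequence of point sets with $n\to\infty$, there is a single model in $\mathcal C(r,t,B)$ with $\mathrm{Var}[\bar Y_n]\ge n^{-3-\epsilon}/4$ for infinitely many $n$.*

**Proof.** Replacing $f$ by $\pm f$ in (3) gives $\bar Y_n=\bar u\pm G$, where $\bar u=n^{-1}\sum_iu_{i,t}$. The two variances have average $\mathrm{Var}[\bar u]+\mathrm{Var}[G]$. Part (a) follows from Lemma 4.

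For (b), take disjoint closed intervals $J^{(1)},J^{(2)},\dots$ in $(0,1)$, and set $N_0=1$. At stage $k$, apply Lemma 4 to $J^{(k)}$ and
$$\delta_k=2^{-k}\min\big(1/(4t),\,N_{k-1}^{-2}\big).$$
This gives a size $N_k>N_{k-1}$ in the sequence and a probe with response $G_k$. As in (a), choose the sign of its $f$ so that $\bar u+G_1+\dots+G_k$ has variance at least $N_k^{-3-\epsilon}$ when $n=N_k$.

Add all the probes. Since $\sum_k\delta_k\le1/(4t)$, the sums converge in $C^r$ and (3) defines a model in $\mathcal C(r,t,2)$. Each $J^{(k)}$ is invariant during steps $2,\dots,t-1$, so the states in it have the same ranks and values as under probe $k$ alone. Thus $\bar Y_n=\bar u+\sum_lG_l$. At $n=N_k$, the terms with $l>k$ have total absolute value at most $N_k^{-2}/2\le N_k^{-(3+\epsilon)/2}/2$. The triangle inequality for standard deviations completes the proof. □

### 3.4 Variance Bounds for Generic Chains

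Let $\mathcal D$ be the set of triples $(\varphi_1,\varphi_2,\varphi_3)$ of $C^\infty$ functions on $[0,1]^2$ with
$$\partial_u\varphi_j>0,\qquad\varphi_j(x,0)=0,\qquad\varphi_j(x,1)=1.$$
These are the three-step chains with smooth positive transition densities, simulated by inversion. With the $C^\infty$ topology, $\mathcal D$ is an open subset of a complete metric space, hence a Baire space.

**Assumption 1** *There is a constant $A$, independent of $n$, with the following properties.*

*(i) Almost surely, every axis-parallel square of side $n^{-1/2}$ contains at most $A$ points, and every such square of side $An^{-1/2}$ in $[0,1]^2$ contains at least one.*

*(ii) For all $k\ge1$ and $s>0$, the expected fraction of indices $i$ that admit an $i'$ with $0<|i-i'|\le k$ and $|u_i-u_{i'}|\le s$ is at most $A\sqrt{ks}$.*

This holds for any point set that is almost surely a $(0,m,2)$-net in a fixed base. Part (i) is immediate. For (ii), let $L\le n$ be a power of the base. The index $i$ must be within $k$ of a boundary between blocks of $L$ ranks, or else $u_i$ must be within $s$ of a multiple of $1/L$. The expected fraction is thus at most $2k/L+2sL$, with the first term absent when $L=n$. For $ks<1$, take $L$ of order $\min(n,\sqrt{k/s})$.

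The assumption also holds for randomly shifted lattices with multiplier $a$ prime to $n$, when $a/n$ has bounded partial quotients. In that case $k\,\mathrm{dist}(ka/n,\mathbb Z)$ is bounded below for $0<k<n$.

**Proposition 6** *Let $t=3$ and $c(x)=x$. Suppose that, along a sequence $n\to\infty$, the three steps use independent point sets that satisfy Assumption 1. Their laws may differ.*

*(a) For every nonempty open $\mathcal O\subseteq\mathcal D$, there is a $\kappa>0$ such that, for all large $n$, some chain in $\mathcal O$ has $\mathrm{Var}[\bar Y_n]\ge\kappa n^{-3}$.*

*(b) For every positive sequence $b_n\to0$, the chains with $\mathrm{Var}[\bar Y_n]=O(b_nn^{-3})$ form a meagre subset of $\mathcal D$.*

**Proof.** Fix a chain in $\mathcal O$. For some $r\ge1$, all smooth perturbations that are small in $C^r$ and vanish at $u=0,1$ keep it in $\mathcal O$. Put $K=4r+1$ and $M=\lfloor n^{1/(4r)}\rfloor$. Let $\tau=\lambda/n$, where $\lambda\in(0,1)$ will be fixed below. Constants $C$ do not depend on $n$ or $\lambda$.

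*Step 1: the inputs of the second step.* Let $q_p=(u_{(p),1},u_{p,2})$, where $u_{(p),1}$ is the $p$th smallest coordinate of $\mathbf u_1$. The states at step 2 are the values $g(q_p)$, where $g(v,u)=\varphi_2(\varphi_1(x_0,v),u)$. Since $\varphi_1(x_0,\cdot)$ is a diffeomorphism, we may perturb $g$ in place of $\varphi_2$.

Apply Assumption 1(i) to horizontal strips for $\mathbf u_1$, and then to rectangles for $\mathbf u_2$. It follows that every axis-parallel square of side $s\ge Cn^{-1/2}$ in $[0,1]^2$ contains between $ns^2/C$ and $Cns^2$ of the $q_p$.

Call $p$ *isolated* if no other $q_{p'}$ lies within $n^{-3/4}$ of $q_p$. Such a neighbor would satisfy $|p-p'|\le C\sqrt n$. By Assumption 1(ii), the expected number of non-isolated indices is therefore $O(n^{7/8})$. For isolated $p$, summation over dyadic annuli gives
$$\sum_{p'\ne p:\ |q_{p'}-q_p|\le s}|q_{p'}-q_p|^{-1}\le Cns\qquad\text{for }s\ge n^{-1/4}.\tag{10}$$

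*Step 2: a coarse random perturbation.* Choose disjoint closed squares $Q_1^+,\dots,Q_K^+$ in $(0,1)^2$, centered on the curve $g=1/2$, on which $|g-1/2|\le1/20$. Let $\chi$ be smooth, equal to 1 where $1/4\le g\le3/4$, and zero at $u=0,1$.

Let $\Pi$ be a random bivariate polynomial of degree at most $2K$, with coefficients uniform over a fixed ball about the origin. Take the ball so small that $|\Pi|\le1/20$ on the unit square and $\chi\Pi$ uses at most half of the allowed perturbation. Put $z_p=(g+\chi\Pi)(q_p)$.

For distinct points $v_1,\dots,v_L$ of the square, with $L\le2K$, the joint density of $\Pi(v_1),\dots,\Pi(v_L)$ is at most
$$C\prod_{l'<l}|v_l-v_{l'}|^{-1}.\tag{11}$$
It suffices to check this for standard Gaussian coefficients. The polynomial
$$v\mapsto\prod_{l'<l}\frac{\langle v-v_{l'},\,v_l-v_{l'}\rangle}{|v_l-v_{l'}|}$$
has bounded coefficients and vanishes at $v_1,\dots,v_{l-1}$. Its value at $v_l$ shows that the conditional standard deviation of $\Pi(v_l)$, given the earlier values, is at least $C^{-1}\prod_{l'<l}|v_l-v_{l'}|$. This proves (11).

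The same polynomials show that evaluation at points $v_k\in Q_k^+$, $1\le k\le K$, has a uniformly bounded right inverse. So the density of these $K$ values is at least $1/C$ on a fixed cube $[-2c_0,2c_0]^K$. Choose smaller concentric squares $Q_k\subset Q_k^+$ on which $|g-1/2|\le c_0$.

*Step 3: many isolated coincidences.* Divide the unit square into $M^2$ equal cells. The *core* of a cell is the concentric square of half its side. A *candidate* is a tuple $(p_1,\dots,p_K)$ of isolated indices with each $q_{p_k}$ in $Q_k$ and in a core. By Step 1, the expected number of candidates is at least $n^K/C$.

A candidate is a *hit* if $|z_{p_k}-z_{p_1}|\le\tau/4$ for all $k$. Given the point sets, this has probability at least $\tau^{K-1}/C$. A hit is *spoiled* in either of the following cases:

1. some index $p'$ outside the tuple has $|z_{p'}-z_{p_1}|\le3\tau$;
2. for each $k$ there is a $p_k'\ne p_k$ with $q_{p_k'}$ in the cell of $q_{p_k}$, and the $z_{p_k'}$ are all within $\tau$ of each other.

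For large $n$, we have $\chi=1$ at every point involved in these events. By (10) and (11), the probability of a hit spoiled in the first way is at most
$$C\tau^K\sum_k\sum_{p'\neq p_k}|q_{p'}-q_{p_k}|^{-1}\le C\lambda\tau^{K-1}.$$
For the second way it is at most
$$C\tau^{2K-2}(n/M)^K\le C\tau^{K-1}nM^{-K}=o(\tau^{K-1}).$$
Fix $\lambda$ small enough. The expected number of unspoiled hits is then at least $\kappa_1n$, for some $\kappa_1>0$.

An unspoiled hit occupies consecutive ranks $i_0+1,\dots,i_0+K$ among the $z_p$, and determines a set $S$ of $K$ cells. Different unspoiled hits have different $i_0$ and different $S$.

*Step 4: a fine random perturbation.* Let $\beta_a$ be rescaled copies of one smooth bump with values in $[0,1]$, supported inside cell $a$ and equal to 1 on its core. Add $\tau\sum_ae_a\beta_a$ to $g+\chi\Pi$, where the $e_a$ are independent fair bits. This term has $C^r$ norm $O(M^r/n)\to0$.

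Fix $\Pi$, the point sets, and an unspoiled hit. Let $N(z)$ count the states at step 2 that are at most $z$, so that
$$X_{(i),2}=\int_0^1\mathbf 1\{N(z)<i\}\,dz.$$
We compute the Fourier coefficient of this function of $e$ at the character $(-1)^{\sum_{a\in S}e_a}$.

A level $z$ contributes only if every cell of $S$ contains some $q_p$ with $z\in[z_p,z_p+\tau)$. Since the hit is not spoiled in the second way, one of these indices is in the tuple. Since it is not spoiled in the first way, they all are. Hence $z$ lies in $I=\bigcap_k[z_{p_k},z_{p_k}+\tau)$, an interval of length at least $\tau/2$. On $I$,
$$N(z)=i_0+K-\sum_{a\in S}e_a.$$
The coefficient of $X_{(i_0+l),2}$ is therefore $2^{-K}|I|(-1)^{K-l+1}\binom{K-1}{l-1}$ for $1\le l\le K$, and it is zero at all other ranks. For
$$T_\psi=\sum_iX_{(i),2}\big(\psi(u_{i,3})-\textstyle\int\psi\big),$$
the coefficient is consequently
$$\pm2^{-K}|I|\sum_{l=1}^K(-1)^l\binom{K-1}{l-1}\psi(u_{i_0+l,3}).\tag{12}$$

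*Step 5: the third step detects these coefficients.* Call a rank $i$ *crowded* if $u_{i,3}\notin[s,1-s]$, or if $u_{i,3}$ is within $s$ of one of the next $K-1$ coordinates. By Assumption 1(ii), we can fix $s>0$ so that the expected number of crowded ranks is at most $\kappa_1n/2$.

Take a finite family of smooth functions $\psi$, each supported in an interval of length $s$ inside $(0,1)$, such that at every point of $[s,1-s]$ one of them equals 1. If $i_0+1$ is not crowded, then (12) has absolute value at least $2^{-K-1}\tau$ for some $\psi$ in the family. Parseval's identity in $e$ gives
$$\sum_\psi E[T_\psi^2]\ge4^{-K-1}\tau^2\kappa_1n/2.$$
Hence, for some fixed $\Pi$, $e$, and $\psi$, the variance of $n^{-1}\sum_iX_{(i),2}\psi(u_{i,3})$ is at least a positive constant times $n^{-3}$. Replace $\varphi_3$ by $\varphi_3\pm\kappa_2x\psi(u)$ for a small fixed $\kappa_2>0$. As in Proposition 5, one of the two signs proves (a).

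For each $n$, the variance is continuous on $\mathcal D$, because sorting is continuous. So for each $k$, the chains with $\mathrm{Var}[\bar Y_n]\le kb_nn^{-3}$ for all $n\ge k$ form a closed set. By (a) it has empty interior, and (b) follows. □

## 4 Constructions

### 4.1 A Point Set with Variance $O(n^{-3})$

For a finite set $k$ of positive integers, let $\mathrm{wal}_k(u)$ be $-1$ raised to the sum of the binary digits of $u$ in the positions $k$. Write $\hat f(k)=\int_0^1 f\,\mathrm{wal}_k$. For $k\neq\emptyset$, let $\mu_1>\mu_2$ be its two largest elements, with $\mu_2=0$ for a singleton, and put $\rho(k)=2^{2(\mu_1+\mu_2)/3}$. At most $2^{\mu_2}$ sets share a given pair $(\mu_1,\mu_2)$, so $\Sigma=\sum_{k\neq\emptyset}1/\rho(k)$ is finite.

Let $N=2^\nu$ with $\nu\ge1$, and let $\mathbf M$ be a binary matrix with $\nu$ columns and infinitely many rows. Let $l(k)\subseteq\{1,\dots,\nu\}$ be the support of the sum modulo 2 of the rows indexed by $k$. With the convention $\max\emptyset=0$, call $\mathbf M$ *good* if
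$$2^{\max l(k)}\ge L_k:=\frac{N}{2\Sigma\rho(k)}\qquad\text{for all }k\ne\emptyset.$$
Only finitely many of these conditions are nontrivial. If the entries are independent fair bits, then each $l(k)$ is uniform, and its condition fails with probability at most $L_k/N$. So $\mathbf M$ is good with probability at least $1/2$.

Draw $\mathbf M$ conditionally on being good. For $0\le b<N$, obtain the digits of $v_b$ by multiplying the digit vector of $b/N$ by $\mathbf M$ and adding a common uniform digital shift. Each $v_b$ is uniform.

**Lemma 7** *For square-integrable $f_0,\dots,f_{N-1}$, the variance of $\sum_bf_b(v_b)$ is at most $2\sum_b\int f_b^2$. If the $f_b$ are $C^2$, it is also at most*
$$C\Big(\sum_{b<N-1}\|f_{b+1}-f_b\|_{C^2}^2+N^{-2}\sum_b\|f_b\|_{C^2}^2\Big),$$
*where $C$ is an absolute constant.*

**Proof.** Apply Parseval's identity in the shift. The conditioning at most doubles the probability of each value of $l(k)$, so the variance is at most
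$$\sum_{k\ne\emptyset}\frac2N\sum_{l:\,2^{\max l}\ge L_k}\Big(\sum_b\hat f_b(k)\,\mathrm{wal}_l(b/N)\Big)^2.$$
Including all $l$ gives the first bound.

For the second, fix $k$ and write $a_b=\hat f_b(k)$. If $L_k\le1$, then $N\le2\Sigma\rho(k)$ and the $k$th term is $2\sum_b a_b^2$. Otherwise, the omitted Walsh functions span the sequences that are constant on dyadic blocks of some length $\Lambda\le4\Sigma\rho(k)$. The term is then twice the squared distance from $(a_b)$ to its block averages, which is at most $2\Lambda^2\sum_b(a_{b+1}-a_b)^2$. In both cases the term is at most
$$C\rho(k)^2\Big(\sum_b(a_{b+1}-a_b)^2+N^{-2}\sum_ba_b^2\Big).$$

It remains to show that $\sum_k\rho(k)^2\hat f(k)^2\le C\|f\|_{C^2}^2$. Let $F_\mu$ be the operator that flips digit $\mu$ of the argument. The projection of $f$ on the Walsh functions with $\mu_1,\mu_2\in k$ is $(1-F_{\mu_1})(1-F_{\mu_2})f/4$. This second difference is bounded by $2^{-\mu_1-\mu_2}\|f\|_{C^2}$. For singletons, a first difference gives the same bound. The sum is thus at most $\|f\|_{C^2}^2\sum_{\mu_1>\mu_2\ge0}2^{-2(\mu_1+\mu_2)/3}$. □

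For $n=2N$, take two independent copies $(v_b)$ and $(v'_b)$. Assign $v_b$ and $v'_b$ to the ranks $2b+1$ and $2b+2$, in an order decided by an independent fair coin for each $b$. This defines $\mathbf u$.

**Proposition 8** *With this point set, $\mathrm{Var}[\bar Y_n]\le C(t,B)\,n^{-3}$ for every $t\ge1$ and every model in $\mathcal C(3,t,B)$.*

**Proof.** Let $\Gamma_j=\sum_{i<n}(X_{(i+1),j}-X_{(i),j})^2$. In each term of (2), condition also on the coins, which leaves the conditional mean unchanged. Consecutive ranks served by the same copy differ by at most 3. The second bound of Lemma 7 therefore gives
$$\mathrm{Var}[\bar Y_n]\le Cn^{-2}\sum_{j=0}^{t-1}\big(E[\Gamma_j]+1/n\big).$$
Since $\Gamma_0=0$, it suffices to prove $E[\Gamma_j]\le C/n$ for $j\ge1$.

Let $0\le f_i\le1$ and $\lambda=\sum_i\int f_i>0$. By Hoeffding's inequality for the coins, each of the two copies receives total mean at least $\lambda/4$, except with probability at most $2e^{-\lambda/8}$. Given such coins, Chebyshev's inequality and the first bound of Lemma 7 show that each copy's sum falls below half its mean with probability at most $32/\lambda$. The copies are independent, so
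$$P\Big[\sum_if_i(u_i)<\lambda/8\Big]\le C\lambda^{-2}.\tag{13}$$

For an interval $I$, let $\pi_k(x)$ be the probability that the chain started from $x$ at step $k$ lies in $I$ at step $j$. The sums $\Lambda_k=\sum_i\pi_k(X_{(i),k})$ form a martingale, with $\Lambda_0\ge n|I|/B$ and $\Lambda_j$ equal to the number of states in $I$. If $\Lambda_j=0$, then for some $k$ we have $\Lambda_{k-1}\ge8^{1-k}\Lambda_0$ and $\Lambda_k<\Lambda_{k-1}/8$. By (13), the interval $I$ is empty with probability at most $C(n|I|)^{-2}$.

Finally, $\Gamma_j$ is at most the area of the set of pairs $(x,x')\in[0,1]^2$ with no state strictly between them. Hence
$$E[\Gamma_j]\le2\int_0^1\min\big(1,C(ns)^{-2}\big)\,ds=O(1/n).\qquad\square$$

### 4.2 Short Horizons

We use the one-dimensional case of the theorem of Dick (2011), in the Sobolev form confirmed by its 2026 erratum. For each $r$ and each power of two $m$, there are random nodes $v_0,\dots,v_{m-1}$, each uniform, such that for every $\epsilon>0$ and $f\in C^r[0,1]$,
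$$\mathrm{Var}\Big[\frac1m\sum_bf(v_b)\Big]\le C(r,\epsilon)\,\|f\|_{C^r}^2\,m^{-2r-1+\epsilon}.\tag{14}$$

**Proposition 9** *Let $n=m^t$ and $u_i=v_{i\bmod m}$. For every $\epsilon>0$, we have $\mathrm{Var}[\bar Y_n]=O(n^{-(2r+1)/t+\epsilon})$ uniformly over $\mathcal C(r,t,B)$.*

**Proof.** After step $j$, every state has multiplicity divisible by $m^{t-j}$. Indeed, if this holds for some $j<t$, the copies that share a state occupy consecutive ranks, whose number is a multiple of $m$. They therefore receive each node equally often at step $j+1$.

It follows that the sum in the $j$th term of (2) equals $(n/m)\sum_b\bar g(v_b)$, where $\bar g=n^{-1}\sum_ig_j(X_{(i),j-1},\cdot)$ and the nodes are those of step $j$. The function $\bar g$ is $\mathcal F_{j-1}$-measurable and has bounded $C^r$ norm, so (14) applies. □

Fix $B\ge2$. Let $\beta(r,t)$ be the supremum of the exponents $\beta$ for which the algorithm of Section 2, with some sequence of point sets of sizes $n\to\infty$, has variance $O(n^{-\beta})$ uniformly over $\mathcal C(r,t,B)$. Propositions 5, 8, and 9 give:

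**Corollary 10** *For $r\ge3$ and all $t\geq 1$, we have $\beta(r,t)\ge\max(3,(2r+1)/t)$. If moreover $t\ge4+(r+4)\ln(2r+2)$, then*
$$3\le\beta(r,t)\le3+2(r+1)\,e^{-(t-4)/(r+4)}.$$

## 5 Conclusion

For scalar chains with at least three derivatives and state densities bounded below, the variance exponent of array-RQMC can be raised from $3/2$ to 3. With one point-set law for all steps and any fixed degree of smoothness, the possible gain beyond 3 decays exponentially with the horizon. For well-spread point sets, the exponent 3 already limits generic infinitely smooth chains at the third step.

We do not know whether $\beta(r,t)$ equals 3 exactly for some finite $t$. We have also not extended Proposition 5 to arbitrary step-dependent laws, or to chains simulated by inversion. Proposition 6 covers both cases, but only under Assumption 1. Finding the corresponding barrier for multidimensional states, over all point sets and sorting functions, remains open.
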